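# A Worst-Case Error Surface for Gaussian SVMs and the Limits of the Keerthi–Lin Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Keerthi and Lin (2003) proposed to tune a Gaussian support vector machine (SVM) by finding the best penalty $\tilde C$ of the linear SVM and then searching only the line $C=\tilde C\sigma^2$. We determine what this shortcut can cost. We work in a fixed dimension $d$, under standard noise conditions with exponents $\beta$ and $q$, and up to logarithmic factors. We construct a single distribution on which the known upper bound for the excess classification error is attained at all hyperparameters at once. The only exceptions are superpolynomial penalties, and extremely narrow kernels with a penalty that is not small. It follows that, with $l$ examples and fixed $\tilde C$, the best point of the line has worst-case excess error $l^{-\beta/(\beta+d+\max\{2,s\})}$, where $s=\beta/(q+1)$. The full plane achieves $l^{-\beta/(\beta+d+s)}$, so the line matches it exactly when $s\ge2$. If the first step may try values as small as $1/(4l)$, the method is not even consistent: on a noise-free problem, every point of the selected line has error close to $1/2$.

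## 1 Introduction

Let $(x_i,y_i)$, $i=1,\dots,l$, be drawn independently from a distribution $P$ on $\Omega\times\{1,-1\}$, where $\Omega=[0,1]^d$. Let $\mathcal H_\sigma$ be the reproducing kernel Hilbert space on $R^d$ of
$$K(x,\bar x)=\exp\big(-|x-\bar x|^2/(2\sigma^2)\big).$$
The SVM classifies by the sign of $f=f_{C,\sigma}=w+b$, where $(w,b)$ solves
$$\min_{w\in\mathcal H_\sigma,\ b\in R}\quad \frac12\|w\|^2+C\sum_{i=1}^l\big(1-y_i(w(x_i)+b)\big)_+ .\tag{1.1}$$
Our results hold for every optimal $b$. By the Karush-Kuhn-Tucker (KKT) conditions, $w=\sum_i\alpha_iy_iK(\cdot,x_i)$ with
$$0\le\alpha_i\le C,\qquad \sum_i\alpha_iy_i=0,\qquad \alpha_i<C\ \Rightarrow\ y_if(x_i)\ge1.\tag{1.2}$$
Put $g(x)=E[y\mid x]$. We measure a classifier by its excess over the Bayes error,
$$\mathcal E(f)=\int_{\{\operatorname{sgn}f\ne\operatorname{sgn}g\}}|g|\,dP .$$

Keerthi and Lin (2003) described the SVM on a fixed training set at the extremes of the $(\log C,\log\sigma^2)$ plane. In particular, along the line $C=\tilde C\sigma^2$ it tends to the linear SVM with penalty $\tilde C$ as $\sigma\to\infty$. From these limits they sketched a "good region" in the interior, and they suggested that the line belonging to the best $\tilde C$ passes through it. This replaces a two-dimensional search by two one-dimensional ones.

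We ask how far this suggestion can be turned into a guarantee. To answer, we need lower bounds on $\mathcal E(f_{C,\sigma})$ in the interior of the plane. The findings are listed below. They hold for fixed $d$, with probability tending to one as $l\to\infty$, and the rates ignore powers of $\log l$. The exponents $\beta,q$ are defined in Assumption 1, and $s=\beta/(q+1)$.

- There is one distribution, independent of $l$, for which $\mathcal E(f_{C,\sigma})$ has the order
$$\min\Big\{1,\ \sigma^\beta+(l\sigma^d)^{-\frac{q+1}{q+2}}+\frac1{Cl\sigma^d}\Big\}.$$
No distribution satisfying the assumption is worse. This holds simultaneously for all $C\le l^{O(1)}\max\{1,\sigma^2\}$, except where $l\sigma^d$ is polylogarithmic or smaller and $C$ is not small.
- For fixed $\tilde C$ and $s\ge2$, the line always contains a point with the rate $l^{-\beta/(\beta+d+s)}$ that is guaranteed for the full plane.
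- For fixed $\tilde C$ and $s<2$, the best point of the line has worst-case rate $l^{-\beta/(\beta+d+2)}$. To close the gap, $\tilde C$ must grow like $l^{(2-s)/(\beta+d+s)}$. In our example the linear SVM cannot reveal this, because it is the same function for all $\tilde C$.
- If the candidates for $\tilde C$ reach down to $1/(4l)$, the selected line can consist entirely of classifiers with error near $1/2$, although the Bayes error is zero.

Upper bounds of the above three-term form are known for the SVM without offset (Steinwart and Scovel 2007; Steinwart and Christmann 2008, Chapter 8; Hamm and Steinwart 2021). We prove a version with the offset because we need it. Our contribution is the lower bounds. They do not follow from minimax theory (Audibert and Tsybakov 2007), which bounds only the lowest point of the surface and cannot tell a line from the plane. Nor would they follow from lower bounds for the hinge loss, since shrinking a function can spoil its hinge loss without changing its sign.

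The large-$\sigma$ limit was extended to other slopes by Lippert and Rifkin (2006). The line search has been tested on many datasets (Wainer and Fonseca 2021) and modified (Tharwat 2020), but we know of no earlier analysis of its rate or its consistency.

Section 2 determines the error surface, and Section 3 applies the result to model selection. The more routine proofs are in the appendix.

## 2 Behavior of the Generalization Error

We write
$$L=\log l,\qquad N=l\sigma^d,\qquad \gamma=\frac{q+1}{q+2},\qquad s=\frac{\beta}{q+1}.$$
We fix any $A\ge2$ and consider hyperparameters with
$$C\le l^A\max\{1,\sigma^2\}.\tag{2.1}$$
The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that may depend on $A$ and on the distribution, but not on $l$, $C$, $\sigma$ or the sample. We always take $l$ large, and "whp" means with probability tending to one. Cubes are axis-parallel, and $\|\cdot\|_2$ is the norm of $L^2(R^d)$.

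**Assumption 1** *The following hold with exponents $q\ge0$ and $\beta>0$.*

1. *$P(|g(x)|\le\tau)\lesssim\tau^q$ for all $\tau>0$.*
2. *There is a measurable $u:R^d\to[-1,1]$, equal to $\operatorname{sgn}g$ wherever $g\ne0$, such that for all $v\in R^d$,*
$$\int|g(x)|\,|u(x+v)-u(x)|\,dP\lesssim|v|^\beta .$$

**Remark 2.1** Part 1 is Tsybakov's noise condition. Part 2 follows from the usual margin-noise condition (Steinwart and Christmann 2008), namely
$$\int_{\{D(x)\le\tau\}}|g|\,dP\lesssim\tau^\beta,\tag{2.2}$$
where $D(x)$ is the distance from $x$ to the set on which $g$ has the opposite sign. To see this, set $u=-1$ at points strictly closer to $\{g<0\}$ than to $\{g>0\}$, and $u=1$ elsewhere. Then $u(x+v)=u(x)$ whenever $g(x)\neq0$ and $|v|<D(x)/2$.

**Remark 2.2** Call $g$ *$s$-smooth* if it extends to $R^d$ with bounded derivatives up to order $m=\lceil s\rceil-1$, those of order $m$ being $(s-m)$-Hölder. If $x$ has a bounded density and $g$ is $s$-smooth with $0<s\le2$, then Assumption 1 holds with $q=0$ and $\beta=s$. See Appendix A.1.

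Two elementary facts will be used often. Both also hold for the linear SVM. First, comparison with $(w,b)=(0,0)$ gives
$$\|w\|^2\le2Cl.\tag{2.3}$$
Second, if class $1$ is the strict majority of the sample, then by (1.2) its multipliers cannot all equal $C$. Hence, as in Case 1 of Keerthi and Lin (2003),
$$f(x_i)\ge1\quad\text{for some }i.\tag{2.4}$$

Define
$$\Phi_0=\sigma^\beta+N^{-\gamma},\qquad \Phi(C,\sigma)=\min\Big\{1,\ \Phi_0+\frac1{CN}\Big\}.$$
Let $\bar f$ be $f$ clipped to $[-1,1]$, let $\omega(z)=\min\{(-z-1)_+,1\}$, and put
$$H(f)=\int|g|\,|u-\bar f|\,dP+E\,\omega(yf(x)),\qquad \psi=(u-1)\mathbf 1_{[-1,2]^d}.$$
The quantity $H$ is the excess risk for the hinge loss truncated at $3$. The next lemma is proved in Appendix A.2.

**Lemma 1** *Under Assumption 1, whp, for all $C\le l^A$ and $l^{-1/d}\le\sigma\le1$,*
$$\frac{\|w\|_2^2-\|\psi\|_2^2}{(2\pi)^{d/2}CN}+H(f)\lesssim L^{d+1}\Phi_0\qquad\text{and}\qquad H(f)\le3H(1)+O(L^{d+1}\Phi_0).$$

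Since $\mathcal E\le H$, and $\Phi=1$ for the remaining values of $\sigma$, we obtain the upper bound.

**Theorem 1** *Under Assumption 1, whp, $\mathcal E(f_{C,\sigma})\lesssim L^{d+1}\Phi(C,\sigma)$ for all $(C,\sigma)$ satisfying (2.1).*

The main result of this section is its converse.

**Theorem 2** *For every $d\ge1$, $\beta>0$ and $q\ge0$ there are a distribution $P^*$ and constants $p,c$ with the following properties.*

1. *$P^*$ satisfies Assumption 1 and (2.2). Its $g$ is $s$-smooth, and $x$ has a bounded density, which is uniform if $q=0$.*
2. *Whp,*
$$\mathcal E(f_{C,\sigma})\ge L^{-c}\,\Phi(C,\sigma)$$
*for all $(C,\sigma)$ that satisfy (2.1) and at least one of $N\ge L^p$ and $C\le L^{-p-1}$.*

We construct $P^*$, state two lemmas, and then go through four cases.

<u>The distribution</u>

As in the individual lower bounds of Antos, Györfi and Kohler (2000), we put all scales into one distribution.

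Fix a $C^\infty$ bump $B:R\to[0,1]$ that is supported in $[1/8,7/8]$ and equals $1$ on $[1/4,3/4]$. Let $B_I$ be its affine copy on an interval $I$. Let $G$ be the odd function of period $1$ that equals $B(2t)-B(-2t)$ on $[-1/2,1/2]$. It takes each of the values $\pm1$ on at least a quarter of every period.

Starting at $0$, place intervals $I_k^+,I_k^-,I_k^0$, each of length $k^{-2}$, side by side for $k=k_0,k_0+1,\dots$. They fill $[0,\nu)$, where $\nu=3\sum_{k\ge k_0}k^{-2}$. Put $h_k=2^{-k}$ and $a_k=h_k^s$, so that $a_k^{q+1}=h_k^\beta$. Writing $t$ for the first coordinate of $x$, let
$$g(x)=\tfrac12B_{[1/2,1]}(t)+\sum_{k\ge k_0}a_k\Big(B_{I_k^+}(t)-B_{I_k^-}(t)+B_{I_k^0}(t)\,G(t/h_k)\Big).\tag{2.5}$$
Let the density of $x$ on $\Omega$ be proportional to $|g|^q$, with $0^0=1$. We choose $k_0$ so large that $a_{k_0}\le1/2$ and $\nu$ is below a small constant depending only on $d$. This defines $P^*$.

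We have $|g|\le1/2$, with $g=1/2$ on $R_0=\{x\in\Omega:5/8\le t\le7/8\}$. So the density is at most $4$ everywhere and at least $1$ on $R_0$. Part 1 of Assumption 1 follows from the form of the density.

At level $k$ we have $D(x)\gtrsim h_k$ wherever $g\ne0$, and the level contributes $O(h_k^\beta)$ to $\int|g|\,dP$. On the support of the first term of (2.5), $D\ge1/16$. Summing a geometric series gives (2.2).

The $j$th derivative of the $k$th term of (2.5) is $O(h_k^{s-j})$, and the terms have disjoint supports. Hence $g$ is $s$-smooth. This proves part 1 of Theorem 2.

We take $u$ as in Remark 2.1, regarding (2.5) as a function on $R^d$. Then $u=1$ unless $0\le t\le\nu$. Consequently
$$\|\psi\|_2^2\le4\cdot3^{d-1}\nu,\qquad H(1)=2\int_{\{g<0\}}|g|\,dP\le4\nu.\tag{2.6}$$
Also $Ey\ge1/8-2\nu>0$, so whp (2.4) holds for all hyperparameters. Finally, both labels have conditional probability at least $1/4$, so
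$$P(|f(x)|\ge2)\le4H(f).\tag{2.7}$$

<u>Comparison with a kernel sum</u>

We have no formula for the SVM solution. However, the KKT conditions compare it, on one side, with the explicit sum
$$S(x)=\sum_iy_iK(x,x_i).$$
We first find many points where $S$ is misleading, and then show that the SVM errs near them.

Put $T=L^{2d+2}$ and $r=\sigma L^{-2d-5}$. For an interval $I$ of level $k$, the *slab* over $I$ is
$$R=\{x\in\Omega:\ t\text{ lies in the middle half of }I\}.$$
Write $a=a_k$. Given $\sigma$ and a sign $\zeta$, we call $R$ *admissible* if
$$\sigma\le L^{-6},\qquad a^{q+1}\ge l^{-2},\qquad Na^q\ge L^2,\tag{2.8}$$
and one of the following holds:

- $I=I_k^{-\zeta}$. The slab is then *flat*, and we put $\mu=Na^{q+1}$.
- $I=I_k^0$ and $h_k\le r$. The slab is then *striped*, and we put $\mu=0$.

By (2.8), $k\lesssim L$, so $R$ has width $\gtrsim L^{-2}$. Let
$$W=\{x\in R:\ \zeta g(x)=-a\}.$$
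Predicting $\zeta$ on a subset of $W$ of volume $V$ costs an excess error $\gtrsim a^{q+1}V$. Every cube $Q\subset R$ of side at least $r$ satisfies
$$\operatorname{vol}(Q\cap W)\ge\operatorname{vol}(Q)/8,\qquad P(Q)\asymp a^q\operatorname{vol}(Q).\tag{2.9}$$

**Lemma 2** *There are constants $c_1,c_2>0$ such that, whp, the following holds for all $\sigma$, $\zeta$ and admissible $R$. There is a set $U\subset W$ of volume $\gtrsim L^{-2}$, at distance at least $L\sigma$ from $R^d\setminus R$, on which*
$$\zeta S(x)-1\ge c_1\sqrt{Na^q}-c_2\mu .$$

The proof is in Appendix A.3.

**Lemma 3** *On the event of Lemma 2, let $R$ be admissible and $C\le l^A$. Suppose that*
$$\zeta b+C\big(c_1\sqrt{Na^q}-c_2\mu\big)>0,\tag{2.10}$$
$$P\big(x\in R,\ |f(x)|\ge T\big)\le a^qL^{-3d-3}.\tag{2.11}$$
*Then $\mathcal E(f)\gtrsim a^{q+1}L^{-c_3}$, where $c_3=d+2+d(2d+5)$.*

**Proof.** We have $f(x)=b+CS(x)-\sum_i(C-\alpha_i)y_iK(x,x_i)$. After multiplication by $\zeta$, a term of the last sum can be positive only if $y_i=\zeta$ and $\alpha_i<C$. In that event (1.2) gives $\zeta f(x_i)\ge1$. Therefore
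$$\zeta f(x)\ \ge\ \zeta b+C\zeta S(x)-C\sum_{i:\ \zeta f(x_i)\ge1}K(x,x_i).\tag{2.12}$$

Let $x\in U$. If no point $z$ with $\zeta f(z)\ge1$ lies within $L\sigma/2$ of $x$, the last sum is at most $le^{-L^2/8}\le1$. Then $\zeta f(x)>0$ by Lemma 2 and (2.10). If this happens on half of $U$, we get $\mathcal E(f)\gtrsim a^{q+1}L^{-2}$ and are done.

Otherwise, tile $R^d$ by cubes of side $\sigma$. Mark those that lie in $R$ and contain a point $z$ with $\zeta f(z)\ge1$. Their $L\sigma/2$-neighborhoods cover half of $U$, so the marked cubes have total volume $\gtrsim L^{-d-2}$.

On a marked cube $Q$, Lemma 4 in Appendix A.1 gives a polynomial $\pi_Q$ of degree at most $L$ with $|f-\pi_Q|\le1/l$. Let $M_Q=\max_Q|\pi_Q|$. By Markov's inequality for polynomials, each partial derivative of $\pi_Q$ is at most $2L^2M_Q/\sigma$ in absolute value on $Q$.

If $M_Q\ge4T$, then $|\pi_Q|\ge M_Q/2$, and so $|f|\ge T$, on a subcube of side $\sigma/(4dL^2)\ge r$. By (2.9) and (2.11), the cubes of this kind have total volume
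$$\lesssim L^{2d}L^{-3d-3}=L^{-d-3}.$$
So the marked cubes with $M_Q<4T$ still have total volume $\gtrsim L^{-d-2}$.

In each of these, take a subcube of side $r$ containing $z$. On it $f$ varies by at most $8dL^2Tr/\sigma+2/l=O(1/L)$, so $\zeta f>0$ throughout. By (2.9),
$$\operatorname{vol}\big(W\cap\{\zeta f>0\}\big)\gtrsim L^{-d-2}(r/\sigma)^d=L^{-c_3}.\qquad\square$$

We now prove part 2 of Theorem 2. The constant $p\ge6$ will be taken large in terms of $d,\beta,q$.

<u>Case 1. $\sigma\ge L^{-p}$</u>

Here $f$ changes sign too rarely to follow the stripes. By (2.4) there is $z\in\Omega$ with $f(z)\ge1$. By (2.1), (2.3) and part 2 of Lemma 4, $f$ has $O(L^{2p})$ zeros on each segment in $\Omega$ that starts at $z$.

Choose $k$ with $h_k\asymp L^{-3p}$. Let $t^*$ be the endpoint of the middle half of $I_k^0$ that is farther from the first coordinate of $z$. Its distance from that coordinate is at least $1/(4k^2)$. Let $J$ be the subinterval of the middle half that has length $1/(8k^2)$ and ends at $t^*$.

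Every segment from $z$ to $F=\{x\in\Omega:t=t^*\}$ crosses $\gtrsim L^{3p}/k^2$ full periods of $G(t/h_k)$ above $J$. At least half of these periods contain no zero of $f$. On a quarter of each such period, $|g|=a_k$ and $f$ has the wrong sign.

Send $(t,x)\in J\times F$ to the point of the segment $[z,x]$ with first coordinate $t$. This map is injective and has Jacobian at least $2^{1-d}$. Integrating over $F$ gives $\mathcal E(f)\gtrsim h_k^\beta/k^2$, which is at least a fixed negative power of $L$. Since $\Phi\le1$, this suffices.

<u>Case 2. $N<L^p$ and $C\le L^{-p-1}$</u>

Define $\sigma_0>\sigma$ by $l\sigma_0^d=L^p$. By Chernoff's bound, whp every cell of the grid of mesh $\sigma_0$ contains $O(L^p)$ examples. Since $K$ increases with the width, $\sum_iK(x,x_i)\lesssim L^p$ for all $x$. Hence $|w(x)|\lesssim1/L$ for all $x$. By (2.4), $f>0$ everywhere, so $\mathcal E(f)$ is a positive constant.

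In the two remaining cases, $\sigma<L^{-p}$ and $N\ge L^p$. Thus
$$\Phi_0\le2L^{-p\min\{\beta,1/2\}},\tag{2.13}$$
which the choice of $p$ makes smaller than any prescribed negative power of $L$.

Put $\kappa=\beta(2d+6)$. In each case we name a target $\varepsilon$ with $\Phi_0L^{-\kappa}\le\varepsilon=o(1)$, and use the level $k$ for which
$$\varepsilon\le a^{q+1}<2^\beta\varepsilon.$$
Then $a^{q+1}\ge N^{-\gamma}L^{-\kappa}\ge l^{-2}$. Also $Na^q\ge N^{2/(q+2)}L^{-\kappa}\ge L^2$ if $p$ is large. So (2.8) holds.

<u>Case 3. $1/(CN)\ge L^{d+2}\Phi_0$</u>

Here the penalty is too small to overcome the offset. Lemma 1, (2.6) and (2.13) give
$$\|w\|_2^2\le4\cdot3^{d-1}\nu+o(1),\qquad H(f)\le12\nu+o(1).$$
The part of $R_0$ where $f\notin[3/4,2]$ has volume at most $8H(f)$. The part where $|w|>1/4$ has volume at most $16\|w\|_2^2$. Since $\nu$ is small, some point of $R_0$ lies in neither part. Evaluating $b=f-w$ there gives
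$$1/2\le b\le9/4 .$$

Take $\varepsilon=\min\{1,1/(CN)\}/L$, the sign $\zeta=1$, and the flat slab. Then $C\mu=CNa^{q+1}\lesssim1/L$, so (2.10) holds.

The density on $R$ is $O(a^q)$, and $|f|\ge T$ implies $|w|\ge T/2$. So the left side of (2.11) is $O(a^q/T^2)$, and (2.11) holds. Lemma 3 yields
$$\mathcal E(f)\gtrsim\varepsilon L^{-c_3}\gtrsim\Phi L^{-c_3-1}.$$

<u>Case 4. $1/(CN)<L^{d+2}\Phi_0$</u>

Take $\varepsilon=\Phi_0L^{-\kappa}$, and choose $\zeta$ so that $\zeta b\ge0$. Lemma 1 gives $H(f)\lesssim L^{d+2}\Phi_0$. By (2.7),
$$P(|f(x)|\ge T)\lesssim a^q\cdot aL^{\kappa+d+2}.$$
Since $a\lesssim\Phi_0^{1/(q+1)}$, condition (2.11) follows from (2.13) when $p$ is large.

If $\sigma^\beta\ge N^{-\gamma}$, then $h_k^\beta=a^{q+1}\lesssim\sigma^\beta L^{-\kappa}$. Thus $h_k\lesssim\sigma L^{-2d-6}$, and the striped slab is admissible. It has $\mu=0$, so (2.10) holds.

If $\sigma^\beta<N^{-\gamma}$, we use the flat slab. Now
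$$\frac{\mu^2}{Na^q}=Na^{q+2}\lesssim L^{-\kappa/\gamma}\to0,$$
so (2.10) holds again.

In both situations Lemma 3 gives $\mathcal E(f)\gtrsim\Phi_0L^{-\kappa-c_3}$, while $\Phi\lesssim L^{d+2}\Phi_0$. This completes the proof of Theorem 2. $\square$

**Remark 2.3** The two theorems give a precise worst-case meaning to the good region. For a small target $\varepsilon$, the condition $\Phi\lesssim\varepsilon$ reads
$$\sigma\lesssim\varepsilon^{1/\beta},\qquad l\sigma^d\gtrsim\varepsilon^{-1/\gamma},\qquad Cl\sigma^d\gtrsim1/\varepsilon .$$
In the $(\log C,\log\sigma^2)$ plane this is a horizontal half-strip whose left edge has slope $-2/d$. A line of unit slope misses it if it passes above the upper left corner.

## 3 The Two-Step Method of Model Selection

The method of Keerthi and Lin (2003) has two steps.

1. Choose the penalty $\tilde C$ for which the linear SVM performs best.
2. Choose a Gaussian SVM on the line $C=\tilde C\sigma^2$.

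Their experiments take $\log\tilde C$ from the fixed range $[-8,2]$. We first bound the error of the best point on a given line. A lower bound for that point applies to every way of carrying out step 2. Define
$$\Psi(\tilde C)=l^{-\frac{\beta}{\beta+d+s}}+(\tilde Cl)^{-\frac{\beta}{\beta+d+2}}.$$

**Theorem 3** *Each of the following holds whp.*

1. *Under Assumption 1, for all $1/l\le\tilde C\le l^{2/(\beta+d)}$,*
$$\inf_{\sigma>0}\mathcal E(f_{\tilde C\sigma^2,\sigma})\lesssim L^{d+1}\Psi(\tilde C).$$
2. *Under $P^*$, for the same values of $\tilde C$,*
$$\inf_{\sigma>0}\mathcal E(f_{\tilde C\sigma^2,\sigma})\gtrsim L^{-c}\,\Psi(\tilde C).$$
3. *Under $P^*$, the linear SVM is the constant function $1$ for every $\tilde C>0$.*

**Proof.** The whole line satisfies (2.1). At its points with $N<L^p$,
$$C\le l^{2/(\beta+d)}(L^p/l)^{2/d}\le L^{-p-1}.$$
So Theorems 1 and 2 cover every $\sigma>0$, and it remains to minimize
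$$\Phi(\tilde C\sigma^2,\sigma)=\min\Big\{1,\ \sigma^\beta+(l\sigma^d)^{-\gamma}+\frac1{\tilde Cl\sigma^{d+2}}\Big\}.$$
Let $\sigma_1=\max\{l^{-1/(\beta+d+s)},(\tilde Cl)^{-1/(\beta+d+2)}\}\le1$. Since $\beta/\gamma=\beta+s$, the larger of the two decreasing terms equals the increasing term at $\sigma_1$. Hence the minimum is of order $\sigma_1^\beta\asymp\Psi(\tilde C)$. This proves parts 1 and 2. Part 3 is proved in Appendix A.4. $\square$

For comparison, Theorem 1 with $C=1$ and $\sigma=l^{-1/(\beta+d+s)}$ gives the rate $l^{-\beta/(\beta+d+s)}$. The table lists the exponents of $1/l$ when $\tilde C$ stays in a fixed compact subset of $(0,\infty)$.

| Class of distributions | Achieved in the plane | Best point of the line, worst case |
|---|---|---|
| Assumption 1, $s\ge2$ | $\beta/(\beta+d+s)$ | $\beta/(\beta+d+s)$ |
| Assumption 1, $s<2$ | $\beta/(\beta+d+s)$ | $\beta/(\beta+d+2)$ |
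| Bounded density, $s$-smooth $g$, $s\le2$ | $s/(2s+d)$ | $s/(s+d+2)$ |

In the last row, $s/(2s+d)$ is the minimax exponent (Audibert and Tsybakov 2007, Theorem 4.1). So the line contains a point that is minimax optimal up to logarithms when $g$ has two bounded derivatives. This guarantee fails for every $s<2$, even with uniformly distributed inputs. For a Lipschitz $g$ on the unit interval, for example, reaching excess error $\varepsilon$ takes about $\varepsilon^{-3}$ examples in the plane and can take about $\varepsilon^{-4}$ on the line.

The threshold has a simple explanation. At the best width, the corner in Remark 2.3 lies at $C\asymp\sigma^s$, while the line supplies $C\asymp\sigma^2$. The unit slope was derived from $\sigma\to\infty$, but it is used at widths that tend to zero.

By Theorem 3, the gap on $P^*$ closes only when $\tilde C$ reaches about $l^{(2-s)/(\beta+d+s)}$. Part 3 shows that the linear SVM gives no reason to go that far. Keerthi and Lin suggest increasing $\tilde C$ until the cross validation accuracy levels off, and on $P^*$ it is level from the start.

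One might instead let step 1 search all values of $\tilde C$. The next theorem shows that this can be much worse.

**Theorem 4** *For every $0<\delta\le1/10$ there is a distribution on $[0,1]\times\{1,-1\}$ with the following properties.*

1. *The input has a bounded density, the Bayes error is zero, and Assumption 1 holds with $\beta=1$ and every $q$.*
2. *Suppose that step 1 returns a minimizer of the true error, or of the cross validation error with a fixed number of equal folds, over any set of penalties containing a value at most $1/(4l)$. Then, whp, every Gaussian SVM on the resulting line has error at least $1/2-3\delta$.*

On this distribution, Theorem 1 shows that the error at $C=1$, $\sigma=l^{-1/2}$ tends to zero. The proof of Theorem 4 is in Appendix A.5. The linear SVM there strictly prefers $\tilde C=O(1/l)$. On such a line, the number of sign changes of $f$ is bounded independently of both $\sigma$ and $l$.

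**Remark 3.1** Both failures disappear if step 2 searches the curve
$$C=\max\{1,\tilde C\sigma^2\}.$$
This curve agrees with the line for large $\sigma$, so it has the same linear limit. On it, $1/(CN)\le N^{-\gamma}$ whenever $N\ge1$. By Theorem 1, for any $\tilde C\le l^A$, one of its $O(\log l)$ points with dyadic $\sigma\in[l^{-1/d},1]$ has excess error $\lesssim L^{d+1}l^{-\beta/(\beta+d+s)}$ whp. That one sufficiently large penalty is enough for worst-case rates was observed for regression by Hamm and Steinwart (2021, Remark 3.9).

**Remark 3.2** Our results are asymptotic and concern the worst case, so they do not conflict with the good performance reported on benchmark datasets. We have not optimized the logarithms. We also do not know whether Theorem 2 extends to the hyperparameters it excludes. No point of the lines in Theorem 3 is excluded.

## A Appendix

### A.1 A useful lemma, and the proof of Remark 2.2

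**Lemma 4** *Let $f=w+b$ with $w\in\mathcal H_\sigma$.*

1. *If $\|w\|\le l^A$, then on each cube of side at most $\sigma$, $f$ is within $1/l$ of a polynomial of degree at most $L$.*
2. *If $f(z)\ge1$, then on each line through $z$ the number of zeros of $f$ within distance $\sqrt d$ of $z$ is at most*
$$\log_2\Big(1+4\sqrt d\,\frac{\|w\|}{\sigma}\,e^{8d/\sigma^2}\Big).$$
3. *$\|w\|_2^2\le(2\pi\sigma^2)^{d/2}\|w\|^2$. For compactly supported $\varphi\in L^2$, the function $w_\varphi=\int K(\cdot,z)\varphi(z)\,dz$ satisfies $\|w_\varphi\|^2\le(2\pi\sigma^2)^{d/2}\|\varphi\|_2^2$.*

**Proof.** For a unit vector $v$, differentiation of the kernel shows that the functional $w\mapsto\partial_v^jw(x)$ has squared norm $(2j-1)!!\,\sigma^{-2j}$. Hence
$$|\partial_v^jw(x)|\le(\sqrt2/\sigma)^j\sqrt{j!}\,\|w\|.\tag{A.1}$$
With $j=\lfloor L\rfloor+1$, the Taylor remainder on the cube is at most $l^A(2d)^{j/2}/\sqrt{j!}\le1/l$. This is part 1.

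By (A.1), $F(\tau)=f(z+\tau v)$ is entire. Put $\lambda=\sqrt2|\tau|/\sigma$. The Cauchy-Schwarz inequality gives
$$|F(\tau)-F(0)|\le\|w\|\,\lambda\sum_{j\ge0}\frac{\lambda^j}{\sqrt{j!}}\le\sqrt2\,\|w\|\,\lambda e^{\lambda^2}.$$
Since $F(0)\ge1$, Jensen's formula on the circle $|\tau|=2\sqrt d$ gives part 2.

Young's inequality gives $\|w_\varphi\|^2=\iint K(x,z)\varphi(x)\varphi(z)\,dx\,dz\le(2\pi\sigma^2)^{d/2}\|\varphi\|_2^2$. The bound on $\|w\|_2$ follows by duality from $\int w\varphi=\langle w,w_\varphi\rangle$. $\square$

**Proof of Remark 2.2.** Take $u=\operatorname{sgn}g$. We may assume $|v|\le1$. If $g(x)\ne0$ and $u(x+v)\ne u(x)$, then $g$ vanishes somewhere on the segment $[x,x+v]$. For $s\le1$ this gives $|g(x)|\lesssim|v|^s$, which is enough.

Let $1<s\le2$. On each line parallel to $v$, take a segment of length $\sqrt d+1$ that contains the points of $\Omega$ on that line and their translates by $v$. Each $x$ in question lies in a component $J$ of $\{g\ne0\}$ in this segment, within $|v|$ of its forward endpoint, and that endpoint is a zero.

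If both endpoints of $J$ are zeros, Rolle's theorem shows that the derivative along the line is $O(|J|^{s-1})$ on $J$. The integral of $|g|$ over the relevant part of $J$ is then
$$\lesssim|J|^{s-1}\min\{|v|,|J|\}^2\le|J|\,|v|^s.$$
At most one other component matters, and it contributes $O(|v|^2)$. Summing over the components and integrating over the lines proves the claim, since the density is bounded. $\square$

### A.2 Proof of Lemma 1

The argument is standard. The comparison function follows Steinwart and Scovel (2007), and covering by piecewise polynomials follows van der Vaart and van Zanten (2009).

Let
$$\Delta_f=\min\{(1-yf(x))_+,3\}-1+yu(x)=y\big(u(x)-\bar f(x)\big)+\omega(yf(x)).$$
Then $|\Delta_f|\le3$ and $E\Delta_f=H(f)$. For every $\tau>0$,
$$E|u-\bar f|\le H(f)/\tau+2P(|g|\le\tau).$$
Optimizing over $\tau$ and using $\Delta_f^2\le4|u-\bar f|+2\omega(yf)$ gives
$$E\Delta_f^2\lesssim H(f)^{q/(q+1)}.\tag{A.2}$$

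Consider all $f=w+b$ with $\|w\|\le l^A$, and put $m=\lceil1/\sigma\rceil\le l$. If $|f|>2$ throughout $\Omega$, then $\Delta_f$ equals $\Delta_2$ or $\Delta_{-2}$. Otherwise $|f|\le2+2l^A$ on $\Omega$. By Lemma 4, $f$ is then within $1/l$ of a function that is a polynomial of degree at most $L$ on each of the $m^d$ cubes of side $1/m$.

These piecewise polynomials form a space of dimension $O(m^dL^d)$. By the volume bound for covering a ball, all the $\Delta_f$ lie within $2/l$, uniformly, of the losses of a finite family of functions. This family depends only on $m$ and $l$, and has logarithmic size $O(m^dL^{d+1})$.

Apply Bernstein's inequality with (A.2), and take a union bound over the family and over $m$. Write $E_l$ for the sample mean and $\eta=L^{d+1}/N$. Whp, all members of these families satisfy
$$|E_l\Delta_f-H(f)|\lesssim\sqrt{H(f)^{q/(q+1)}\eta}+\eta.$$
Young's inequality and the approximation above then give, for all the $\sigma$ and $f$ considered,
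$$|E_l\Delta_f-H(f)|\le\tfrac12H(f)+O(L^{d+1}N^{-\gamma}).\tag{A.3}$$

By (2.3), the SVM solution $f$ is among these functions. Let $f_0=w_0+b_0$ be another, with $|f_0|\le1$. Truncation can only lower the hinge loss of $f$, and it does not affect that of $f_0$. So optimality in (1.1) and (A.3) give
$$\frac{\|w\|^2-\|w_0\|^2}{Cl}+H(f)\le3H(f_0)+O(L^{d+1}N^{-\gamma}).\tag{A.4}$$
The choice $w_0=0$, $b_0=1$ proves the second claim.

For the first, take $f_0(x)=1+E\psi(x+\sigma\xi)$, where $\xi$ is standard normal in $R^d$. Then $|f_0|\le1$ and $w_0=(2\pi\sigma^2)^{-d/2}w_\psi$. By Lemma 4,
$$\|w_0\|^2\le(2\pi\sigma^2)^{-d/2}\|\psi\|_2^2\lesssim l,\qquad \|w\|^2\ge(2\pi\sigma^2)^{-d/2}\|w\|_2^2 .$$
For $x\in\Omega$,
$$|f_0(x)-u(x)|\le E|u(x+\sigma\xi)-u(x)|+2\Pr(\sigma|\xi|>1).$$
So $H(f_0)\lesssim\sigma^\beta$ by Assumption 1. Substitution in (A.4) finishes the proof. $\square$

### A.3 Proof of Lemma 2

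Since $|\partial K/\partial\log\sigma|\le1$, rounding $\log\sigma$ to a multiple of $1/l$ changes $S$ by at most $1$. There are $O(lL)$ relevant rounded widths and $O(L)$ choices of $(R,\zeta)$. It is therefore enough to treat one rounded width, slab and sign with failure probability $O(le^{-c'L^3})$, for some $c'>0$. Rounding preserves the admissibility inequalities up to a factor $1+o(1)$, which does not affect what follows.

Cover at least half of $R$ by disjoint cubes $Q\subset R$ of side $6L\sigma$. By (2.8), their number $M$ satisfies $L^3\lesssim M\le l$. By (2.9), $lP(Q)\asymp L^dNa^q\gtrsim L^3$. Chernoff's bound shows that, outside an event of the allowed probability, each $Q$ contains between $lP(Q)/2$ and $2lP(Q)$ examples.

Condition on an assignment of the examples to the cubes with this property. The examples remain independent, and those in $Q$ have law $P(\cdot\mid x\in Q)$.

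Let $Q'$ be the concentric cube of side $2L\sigma$. For $x\in Q'$, put
$$S_Q(x)=\sum_{x_i\in Q}y_iK(x,x_i).$$
Then $|S(x)-S_Q(x)|\le le^{-2L^2}\le1$.

Since $|g|\le1/2$, applying (2.9) to the cube of side $\sigma$ centered at $x$ gives
$$\operatorname{Var}S_Q(x)\gtrsim l\int_QK(x,\cdot)^2\,dP\gtrsim Na^q .$$
For the mean we have
$$|ES_Q(x)|\le2l\,\Big|\int_QK(x,\cdot)\,g\,dP\Big|.$$
For a flat slab this is $O(Na^{q+1})=O(\mu)$.

For a striped slab, $g\,dP$ on $Q$ is a bounded constant times $(G|G|^q)(t/h_k)\,dx$. This function is periodic with mean zero. Extending its integral against $K(x,\cdot)$ from $Q$ to $R^d$ changes the integral by $O(e^{-L^2})$. By Fourier expansion, the integral over $R^d$ is
$$\lesssim\sum_{j\ne0}e^{-2\pi^2j^2\sigma^2/h_k^2}\lesssim e^{-L^2},$$
because $\sigma/h_k\ge L$. So the mean is $o(1)$.

The summands of $S_Q(x)$ are bounded by $1$, and the variance tends to infinity. By the Berry-Esseen theorem, with probability at least $1/4$,
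$$\zeta S_Q(x)\ge\zeta ES_Q(x)+\tfrac12\sqrt{\operatorname{Var}S_Q(x)}.\tag{A.5}$$

Let $V_Q$ be the fraction of the volume of $Q'\cap W$ on which (A.5) holds. The $V_Q$ are independent, lie in $[0,1]$, and have means at least $1/4$. By Hoeffding's inequality, their average is at least $1/8$ except with probability $e^{-M/32}$.

Let $U$ consist of the points of the sets $Q'\cap W$ where (A.5) holds. By (2.9), $\operatorname{vol}(U)\gtrsim\operatorname{vol}(R)\gtrsim L^{-2}$. Its distance from $R^d\setminus R$ is at least $2L$ times the rounded width, and so at least $L$ times the original one. Finally, $\sqrt{Na^q}\gtrsim L$ absorbs the additive errors of order one. $\square$

### A.4 Proof of part 3 of Theorem 3

Solutions with $w=0$ were studied by Rifkin, Pontil and Verri (1999). We check directly that one occurs here.

Let $\lambda$ be an affine function with $\max_\Omega|\lambda|=1$, and let $\lambda_\pm$ be its positive and negative parts. The one-sided derivative of the mean hinge loss at the constant $1$, in the direction $\lambda$, is
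$$E_l\big[\mathbf 1_{y=-1}\,\lambda(x)+\mathbf 1_{y=1}\,\lambda_-(x)\big].$$
By (2.6), its expectation is
$$\int\Big(\frac{1-g}2\,\lambda_++g\,\lambda_-\Big)dP\ \ge\ \frac14\int_{R_0}|\lambda|\,dx-2\nu .$$
The last integral is bounded below by a positive constant depending only on $d$. For small $\nu$, the expectation is therefore bounded away from zero.

The law of large numbers holds uniformly over this compact, finite-dimensional set of directions. So whp all the derivatives are positive, and by convexity the constant $1$ is the unique affine minimizer of the hinge loss. It also minimizes the regularization term, so it is the linear SVM for every $\tilde C$. $\square$

### A.5 Proof of Theorem 4

We use the familiar fact that a minimizer of the hinge loss can be a poor linear classifier (see, e.g., Ben-David et al. 2012).

Let $\tau=\delta/1000$, and let $m$ be an integer to be chosen last. The input is uniform within each of three clusters:

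- $[0,\tau]$ has mass $1-5\delta$ and is cut into $2m$ equal pieces with alternating labels;
- $[3/5,3/5+\tau]$ has mass $3\delta$ and label $1$;
- $[1-\tau,1]$ has mass $2\delta$ and label $-1$.

The labels are deterministic and change finitely often, so part 1 holds. Since $Ey=\delta$, whp (2.4) holds for the full sample and for each training set used in cross validation. Each of these sets has size $l'\in[l/3,l]$, and the next two steps apply to all of them.

*Small penalties.* If $\tilde C\le1/(4l)$, then by (2.3) the linear SVM has slope at most $1/\sqrt2$ in absolute value. By (2.4) it is positive on $[0,1]$. Its error is
$$(1-5\delta)/2+2\delta.\tag{A.6}$$

*Large penalties.* Describe an affine function $f$ by $f_0=f(0)$ and $f_1=f(1)$. If the clusters are collapsed to the points $0$, $3/5$ and $1$, its hinge risk becomes
$$\mathcal R(f)=\frac{1-5\delta}2\big[(1-f_0)_++(1+f_0)_+\big]+3\delta\Big(1-\frac{2f_0+3f_1}5\Big)_++2\delta(1+f_1)_+ .$$
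At $f^*(x)=1-2x$ the subdifferential is
$$\Big[-\frac{6\delta}5,\ \frac{1-5\delta}2-\frac{6\delta}5\Big]\times\Big[-\frac{9\delta}5,\ \frac\delta5\Big]\ \supset\ \Big[-\frac\delta5,\frac\delta5\Big]^2.$$
Therefore $\mathcal R(f)\ge\mathcal R(f^*)+\delta/50$ on the boundary of the ball $\max_{[0,1]}|f-f^*|\le1/10$.

In this ball all slopes are less than $3$ in absolute value. So the true hinge risk is within $3\tau$ of $\mathcal R$, and the empirical risk converges to the true risk uniformly.

Divide the SVM objective by $\tilde Cl'$. If $\tilde C\ge1000/(\delta l)$, the regularization term at $f^*$ is $2/(\tilde Cl')\le6\delta/1000$. Since $6\tau+6\delta/1000<\delta/50$, whp, for all such $\tilde C$, the objective is larger on the boundary of the ball than at its center. By convexity the linear SVM lies inside the ball. It is then positive on the first cluster and negative on the other two, so its error is
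$$(1-5\delta)/2+3\delta.\tag{A.7}$$

*The selected line.* In each of the two ranges, the predictions on the support depend neither on $\tilde C$ nor on the training set. The cross validation errors are thus the sample errors of two fixed classifiers, and they converge to (A.6) and (A.7). With either criterion, whp step 1 returns $\tilde C<1000/(\delta l)$. By (2.3), every Gaussian SVM on its line satisfies
$$\|w\|\le M\sigma,\qquad M=\sqrt{2000/\delta}.$$

If $\sigma<1/(2M)$, then $|w(x)|<1/2$ for all $x$, and (2.4) shows that $f$ has no zeros. If $\sigma\ge1/(2M)$, then (2.4) and part 2 of Lemma 4 show that $f$ has at most
$$Z=\log_2\big(1+4Me^{32M^2}\big)$$
zeros in $[0,1]$. The number $Z$ depends only on $\delta$, so we may choose $m\ge Z/\delta$.

The first cluster consists of $m$ pairs of adjacent pieces. On at least $m-Z$ of these pairs $f$ has constant sign, and so misclassifies half the mass. Its error is therefore at least
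$$\frac{(1-5\delta)(1-\delta)}2\ge\frac12-3\delta.\qquad\square$$
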